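\documentclass{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}

\title{Linear regression with shuffled data and small noise:\\ When the reward of not using the OLSE disappears}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A known non-Gaussian noise density can be used to outperform the ordinary least squares estimator (OLSE) by an arbitrarily large factor. We show that this gain can vanish entirely when the pairing of covariates and responses is lost. We consider $n$ shuffled pairs in fixed dimension, with noise scale $s_n\to0$, square integrable covariates, and a linear predictor that has a density. If $ns_n\to\infty$, every noise density with finite variance and Fisher information leads to the same local likelihood expansion as Gaussian noise. No estimator then has a smaller local asymptotic minimax risk than the OLSE of the matched data. For non-Gaussian noise the condition $ns_n\to\infty$ is necessary for this expansion, and the full gain returns when $ns_n\to0$.

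An infinite gain is lost as well. For smooth light-tailed designs, the same expansion holds for bounded, almost everywhere continuous noise densities with regular tails when $s_n=n^{-a}$ and $0<a<\alpha/2$, where $\alpha$ is the Hellinger exponent of the noise. This covers uniform and shifted exponential noise. If moreover there is one covariate with a positive slope, the scale is known and the noise is light-tailed, we find the minimax exponent for every $a>0$. It shows that $\alpha/2$ is sharp.

\medskip
\noindent Keywords: asymptotic efficiency, linear regression, non-Gaussian noise, shuffled data
\end{abstract}

\section{Introduction}

\subsection{Motivation and background}

Consider the random design model
\begin{equation}\label{model}
Y_i=\beta^TX_i+s\,\epsilon_i,\qquad i=1,\dots,n,
\end{equation}
where the errors have a known density $f$ with mean $0$ and variance $1$. Balabdaoui and Leclerc \cite{BL} studied the maximum likelihood estimator (MLE) of $(\beta,s)$. Under symmetry and regularity conditions, its asymptotic covariance for $\beta$ is that of the OLSE multiplied by
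\[
\eta=1/I,\qquad I=\int (f')^2/f .
\]
They call this saving the reward of not using the OLSE. It can be large: $1/\eta\approx41$ for their symmetric Weibull density with shape $7$. If $f$ has a jump, the optimal error is even of order $s/n$ rather than $s/\sqrt n$; see \cite{IH}.

The motivation of \cite{BL} comes from data whose responses are not matched with their covariates, and that paper ends by asking how the gain depends on the proportion of matched data. Behind this lies a more basic question: does an unmatched observation carry any reward at all?

We study this question for \emph{shuffled} data. The two lists come from the same $n$ individuals, but the pairing is not observed. We let $s\to0$, so that sorting nearly restores the pairing once $\beta$ is known. One might expect most of the reward to survive in this case.

Over a wide range of noise levels, none of it does. When $ns$ is large, each response could have come from about $ns$ different covariates. Reassigning responses among neighbours changes the individual residuals almost arbitrarily, but leaves their sum unchanged. Sums of residuals are what least squares uses, and we prove that they are asymptotically all that is left.

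\subsection{Shuffled data with known error distribution: literature review}

Azadkia and Balabdaoui \cite{AB} estimate $\beta$ by deconvolution from two independent lists. Balabdaoui and Chen \cite{BC} add a matched sample, and study the gain of a particular likelihood estimator at a fixed noise level. The lists in the present paper are dependent, which is why an error of order $s/\sqrt n$ remains possible.

Shuffled samples are also known as broken samples \cite{DG}. Bai and Hsing \cite{BH} and Jiao, Wu and Xu \cite{JWX} determine when the dependence between the lists can be detected. For shuffled linear regression, thresholds for recovering the permutation are given in \cite{PWC,LWX}, and thresholds for detection and non-trivial estimation in \cite{GWX}. Durot and Mukherjee \cite{DM} obtain minimax rates for shuffled monotone regression under vanishing noise. Abid, Poon and Zou \cite{APZ} estimate $\beta$ by matching moments of the two lists, and the estimator in Section \ref{simple} is of this kind.

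The closest result we know of is due to Harchaoui, Liu and Pal \cite{HLP}. Using a Hoeffding-type decomposition, they expand the conditional expectation of a sample mean given the two lists. Its leading term is an average of a function of $X$ plus a function of $Y$. They work with a fixed joint law that has a spectral gap and a square integrable density with respect to the product of its marginals. In our setting the gap closes, the norm of that density diverges, and there may be no score function to condition. We are not aware of an earlier result showing that the efficiency bound for shuffled data ceases to depend on the shape of the noise.

Two classical ideas are related to ours. The Fisher information of a standardized sum converges to the Gaussian value \cite{JB}, and shuffling turns out to have the same effect as summation. Also, the functional equation in Lemma \ref{rigid} is a scalar version of the equation for collision invariants in kinetic theory.

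\subsection{Contributions and organization of the paper}

All results concern a fixed dimension and $s=s_n\to0$. The assumptions are stated in Section \ref{context}.
\begin{enumerate}
\item For noise with finite variance and Fisher information, the shuffled likelihood has the same local expansion as under Gaussian noise when $ns\to\infty$. This threshold is exact for every non-Gaussian density in this class (Theorem \ref{regular}).
\item For smooth light-tailed designs, this expansion also holds for bounded, almost everywhere continuous densities with regular tails, even if the Fisher information is infinite. The required noise level is given by a Hellinger modulus, up to logarithms (Theorem \ref{singular}). Thus shuffling turns a non-regular experiment into a regular one.
\item In the setting of item 1, if a proportion $\pi$ of the data is matched and there is one covariate, the efficiency bound relative to the OLSE is $\eta/(\pi+(1-\pi)\eta)$ (Corollary \ref{proportion}).
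\item For the designs and densities of item 2, with one covariate, a positive slope, a known scale $n^{-a}$ and light-tailed noise having a Hellinger exponent, we determine the minimax exponent for all $a>0$ (Theorem \ref{rates}).
\end{enumerate}
Section \ref{main} gives the likelihood expansions and Section \ref{efficiency} their consequences for estimation. Appendix A collects notation and standard facts, and Appendix B contains the proofs.

\section{The shuffled likelihood under small noise}\label{main}

\subsection{Context and assumptions}\label{context}

In (\ref{model}), the pairs $(X_i,\epsilon_i)\in\R^d\times\R$ are i.i.d., and $X$ is independent of $\epsilon$. The law $P_X$ of $X$ and the density $f$ are fixed, with $\E\epsilon=0$ and $\E\epsilon^2=1$. We observe the two unordered lists $\{X_1,\dots,X_n\}$ and $\{Y_1,\dots,Y_n\}$. Let $Q_{n,u}$ be their joint law when $\beta=\beta_0+su/\sqrt n$. The lower bounds treat $f$, $s$ and $P_X$ as known, so they also apply when the noise is known only up to scale. Put
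\[
T=\beta_0^TX,\qquad m(t)=\E[X\mid T=t],\qquad M=\E[m(T)m(T)^T],\qquad \Sigma=\E[XX^T].
\]
We use the following assumptions.
\begin{description}
\item[(A1)] $\E\|X\|^2<\infty$, and $T$ has a Lebesgue density $p$.
\item[(A2)] $f$ is bounded and continuous almost everywhere. Outside some compact interval, $\sqrt f$ is locally absolutely continuous with a square integrable derivative.
\item[(A3)] $\E e^{c_0\|X\|}<\infty$ for some $c_0>0$. For $\beta$ near $\beta_0$, the variable $\beta^TX$ has a positive density $p_\beta(t)$, continuously differentiable in $(\beta,t)$, with $\|\nabla_{\beta,t}\log p_\beta(t)\|\le C(1+|t|)^q$ for some $C$ and $q\ge0$.
\item[(A4)] $f(e)\le C\exp(-|e|^{\vartheta})$ for some $C,\vartheta>0$.
\end{description}
We call $f$ \emph{regular} if $\sqrt f$ is locally absolutely continuous on all of $\R$ with a square integrable derivative, that is, if $I<\infty$. We then write $\psi=-f'/f$. Regular densities satisfy (A2). That assumption also permits asymmetry, jumps, cusps, zeros and gaps in the support. Assumption (A3) holds with $q=2$ for nondegenerate Gaussian designs and their finite mixtures when $\beta_0\ne0$.

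We say that \emph{the least squares expansion holds} if, under $\beta_0$ and for every $u\in\R^d$,
\begin{equation}\label{LS}
\log\frac{dQ_{n,u}}{dQ_{n,0}}=u^T\Delta_n-\frac12u^TMu+o_{\Pb}(1),
\qquad
\Delta_n=\frac1{\sqrt n}\sum_{i=1}^nm(T_i)\,\epsilon_i .
\end{equation}
Since $\Delta_n\to_d\mathcal N(0,M)$, this is local asymptotic normality with an information matrix that does not depend on $f$. Compared with the matched likelihood, $X_i$ is replaced by $m(T_i)$ and the score $\psi(\epsilon_i)$ by the error $\epsilon_i$ itself.

\subsection{Noise with finite Fisher information}

\begin{theorem}\label{regular}
Assume (A1), let $f$ be regular, and let $s\to0$.
\begin{description}
\item[(i)] If $ns\to\infty$, the least squares expansion holds.
\item[(ii)] If $f$ is not Gaussian, the least squares expansion holds only if $ns\to\infty$.
\item[(iii)] If $ns\to0$, the shuffled likelihood has the same expansion as the matched one. That is, (\ref{LS}) holds with $n^{-1/2}\sum_iX_i\psi(\epsilon_i)$ and $I\Sigma$ in place of $\Delta_n$ and $M$.
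\end{description}
\end{theorem}

\subsection{When the Fisher information is infinite}

Define
\[
h(r)=\big\|\sqrt{f(\cdot-r)}-\sqrt f\big\|_{L^2(\R)},\qquad H(\delta)=\max_{|r|\le\delta}h^2(r).
\]
We say that $f$ has \emph{Hellinger exponent} $\alpha\in(0,2]$ if $H(\delta)=\delta^{\alpha+o(1)}$ as $\delta\to0$.

\begin{theorem}\label{singular}
Assume (A1)--(A3). The least squares expansion holds if
\[
s(\log n)^q\to0\qquad\text{and}\qquad \frac{H(n^{-1/2})(\log n)^3}{s}\to0 .
\]
In particular, it holds if $f$ has Hellinger exponent $\alpha$ and $s=n^{-a}$ with $0<a<\alpha/2$.
\end{theorem}

When $\alpha<2$, matched data distinguish these local alternatives with error probabilities tending to zero (see \cite{IH} for the location model). After shuffling, the alternatives are contiguous and exactly as hard to distinguish as under Gaussian noise. Table \ref{table} lists the noise families of \cite{BL}, together with the uniform density. All of them satisfy (A2) and (A4).

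\begin{table}[h]
\centering
\begin{tabular}{llc}
\toprule
Density, up to constants & Regular & $\alpha$\\
\midrule
$\exp(-c|e|^\gamma)$, $\gamma>0$ & if $\gamma>1/2$ & $\min(1+2\gamma,2)$\\
$|e|^{\gamma-1}\exp(-c|e|)$, $\gamma>1$ & if $\gamma>2$ & $\min(\gamma,2)$\\
$|e|^{\gamma-1}\exp(-c|e|^\gamma)$, $\gamma>1$ & if $\gamma>2$ & $\min(\gamma,2)$\\
Shifted exponential, uniform & no & $1$\\
\bottomrule
\end{tabular}
\caption{Hellinger exponents of some noise densities.}\label{table}
\end{table}

\section{Asymptotic efficiency relative to the OLSE}\label{efficiency}

\subsection{The efficiency bound}

If $\Sigma$ is invertible, the OLSE of the matched data satisfies $\sqrt n(\widehat\beta^{\rm OLS}_n-\beta)/s\to_d\mathcal N(0,\Sigma^{-1})$.

\begin{corollary}\label{bound}
Assume the conditions of Theorem \ref{regular}(i) or of Theorem \ref{singular}, and let $\Sigma$ be invertible. For all estimators $\widehat\beta_n$ based on the shuffled sample and all $v\ne0$,
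\[
\lim_{R\to\infty}\liminf_{n\to\infty}\sup_{\|\beta-\beta_0\|\le Rs/\sqrt n}\frac n{s^2}\,\E_\beta\big[v^T(\widehat\beta_n-\beta)\big]^2
\ \ge\ \sup_{u:\,v^Tu\ne0}\frac{(v^Tu)^2}{u^TMu}\ \ge\ v^T\Sigma^{-1}v .
\]
\end{corollary}

\subsection{One covariate}\label{simple}

If $d=1$, then $m(T)=X$ and $M=\Sigma$. The bound is then attained by a moment estimator. For a positive slope and a value $\widehat s$ for the scale, put
\[
\widetilde\beta_n=\left(\frac{(\sum_iY_i^2-n\widehat s^{\,2})_+}{\sum_iX_i^2}\right)^{1/2}.
\]

\begin{proposition}\label{moment}
Assume (A1), $d=1$, $\beta_0>0$ and $s\to0$. Suppose that either (a) $s=o(n^{-1/2})$ and $\widehat s=0$, or (b) $\E\epsilon^4<\infty$ and $\widehat s^{\,2}-s^2=o_{\Pb}(s/\sqrt n)$. Then
\[
\widetilde\beta_n=\widehat\beta_n^{\rm OLS}+o_{\Pb}(s/\sqrt n).
\]
The same is true along any sequence of slopes in a compact subset of $(0,\infty)$.
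\end{proposition}

For example, let $1/n\ll s\ll n^{-1/2}$. Then $(\sum Y_i^2/\sum X_i^2)^{1/2}$ is asymptotically efficient for every regular noise density, although it uses neither $f$ nor $s$. Shuffling removes the whole reward and preserves the whole accuracy of least squares.

\subsection{The gain as a function of the matched proportion}

\begin{corollary}\label{proportion}
Assume the conditions of Theorem \ref{regular}(i). Suppose that the first $\lfloor\pi n\rfloor$ pairs are observed as pairs and the others are shuffled, where $0<\pi<1$. The experiment is locally asymptotically normal with information $\pi I\Sigma+(1-\pi)M$. For $d=1$, the resulting variance bound is the variance of the fully matched OLSE multiplied by
\[
\eta_\pi=\frac{\eta}{\pi+(1-\pi)\eta}.
\]
Suppose in addition that $d=1$, $\beta_0>0$, $\E\epsilon^4<\infty$, and that the matched pairs provide an efficient estimator of $\beta$ and an estimator $\widehat s=s(1+O_{\Pb}(n^{-1/2}))$. Then the bound is attained by averaging the former with $\widetilde\beta$ from the shuffled pairs, with weights proportional to $\pi/\eta$ and $1-\pi$.
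\end{corollary}

Under the conditions of \cite[Theorem 3]{BL}, the MLE provides both estimators, because the law of $((\widehat\beta-\beta)/s,\widehat s/s)$ does not depend on $(\beta,s)$. The scale then need not be known.

\subsection{How an infinite reward returns}

\begin{theorem}\label{rates}
Let $d=1$ and assume (A1)--(A4) with $\beta_0=1$. Let $f$ have Hellinger exponent $\alpha$, and let $s=n^{-a}$ be known, with $a>0$. Put
\[
b=\max\left\{\frac12,\ \frac{\min(a,1)}{\alpha}\right\}.
\]
For every $\kappa>0$, some estimator based on the shuffled sample satisfies
\[
\sup_{\beta\in[1,2]}\Pb_\beta\big(|\widehat\beta_n-\beta|>s\,n^{-b+\kappa}\big)\to0,
\]
while every such estimator satisfies
\[
\liminf_{n\to\infty}\sup_{\beta\in[1,2]}\Pb_\beta\big(|\widehat\beta_n-\beta|>s\,n^{-b-\kappa}\big)\ge\frac12 .
\]
\end{theorem}

For $\alpha<2$ there are therefore three regimes. If $a<\alpha/2$, least squares accuracy is optimal, including the constant. If $\alpha/2<a<1$, the sample is worth about $1/s$ matched pairs, and these beat least squares by a power of $n$. If $a\ge1$, the matched exponent $1/\alpha$ is recovered.

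\section{Conclusions}

For small noise above the thresholds of Theorems \ref{regular} and \ref{singular}, the reward of not using the OLSE is carried entirely by the links between covariates and responses. Without the links, the local experiment for $\beta$ depends on the noise only through its variance.

Several questions remain. We have not computed the information when $ns$ tends to a positive constant. The logarithms in Theorem \ref{singular} are not optimized. Our explicit estimators concern one covariate, and Theorem \ref{rates} does not address the cost of an unknown scale when no pair is matched.

\section*{Appendix A: Notation and standard facts}

The letter $C$ denotes constants that do not depend on $n$. Likelihood ratios refer to absolutely continuous parts. We identify a pair $z=(x,y)$ with $(x,e)$, where $e=(y-\beta_0^Tx)/s$, and we write $T=\beta_0^Tx$ also inside integrals. Densities in these coordinates are taken with respect to $\lambda=P_X\otimes{\rm Leb}$. We set $0/0=0$.

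Let $O$ be the open set of points near which $f$ is bounded below by a positive constant. Under (A2), $f=0$ almost everywhere outside $O$. The function $h$ is continuous, even and subadditive. Hence
\begin{equation}\label{sub}
H(k\delta)\le\lceil k\rceil^2H(\delta)\quad(k>0),\qquad \delta^2\le CH(\delta)\quad(\delta\le1).
\end{equation}

\paragraph{Hoeffding decomposition.}
Let $F$ be a measurable function of the shuffled sample with $|F|\le1$, and let $P$ be a law for one pair. At every point, define
\[
F_l(z_1,\dots,z_l)=\int F\,d\big[(\delta_{z_1}-P)\otimes\dots\otimes(\delta_{z_l}-P)\otimes P^{\otimes(n-l)}\big],
\]
where $\delta_z$ is a point mass. Integrating out all but the first $k$ pairs in $F$ gives $\sum_{S\subset\{1,\dots,k\}}F_{|S|}(z_S)$. The terms of the decomposition are orthogonal \cite[Section 11.4]{vdV}, so
\begin{equation}\label{hoeff}
\binom nl\|F_l\|^2_{L^2(P^{\otimes l})}\le1 .
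\end{equation}
We call $G=\sqrt nF_1$ the \emph{first projection} of $F$ under $P$. It satisfies $\|G\|_{L^2(P)}\le1$ and $|G|\le2\sqrt n$. If $\tilde z_1,\dots,\tilde z_k$ are obtained from $z_1,\dots,z_k$ by permuting the responses, then the invariance of $F$ gives
\begin{equation}\label{cycle}
\sum_{j=1}^k\big[G(z_j)-G(\tilde z_j)\big]=\sqrt n\sum_{|S|\ge2}\big[F_{|S|}(\tilde z_S)-F_{|S|}(z_S)\big].
\end{equation}
Finally, let $G_\tau$ be the first projection under $(1-\tau)P'+\tau P''$. Differentiating the product measure in $\tau$ gives
\begin{equation}\label{path}
\E_{P''}F-\E_{P'}F=\int_0^1\sqrt n\int G_\tau\,d(P''-P')\,d\tau .
\end{equation}

\paragraph{Contiguity and the minimax bound.}
Suppose that $\log(dP_n'/dP_n)\to_d\mathcal N(-\sigma^2/2,\sigma^2)$ under $P_n$. Then the likelihood ratios are uniformly integrable and the singular parts have mass $o(1)$. If a statistic and the likelihood ratio converge jointly to $(V,\mathcal L)$, then the statistic has limit law $B\mapsto\E[1_B(V)\mathcal L]$ under $P_n'$. These are Le Cam's first and third lemmas \cite[Chapter 6]{vdV}.

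For regular $f$, the matched model has the expansion described in Theorem \ref{regular}(iii) \cite[Theorem 7.2]{vdV}; in the coordinates $(x,e)$ its local alternatives do not involve $s$. We also use the H\'ajek--Le Cam bound: in a one-parameter locally asymptotically normal experiment with information $J$, the local asymptotic minimax quadratic risk is at least $1/J$ \cite[Section II.12]{IH}. If $J=0$, the laws merge and the risk is infinite.

\section*{Appendix B: Proofs}

\subsection*{Proofs for Section \ref{main}}

We compare a shift of the noise with a tilt of its density in the direction $u^Tm(T)e$. The first two lemmas identify the shuffled likelihood of the tilt. The main work is to show that the shuffled sample cannot tell the shift from the tilt.

\begin{lemma}\label{transfer}
Let $P_n,P_n'$ be laws of the matched sample, and $Q_n,Q_n'$ the corresponding shuffled laws. Suppose that under $P_n$,
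\[
\log(dP_n'/dP_n)=V_n-\sigma^2/2+o_{\Pb}(1),\qquad V_n\to_d\mathcal N(0,\sigma^2),
\]
where $V_n$ is a function of the shuffled sample. If $\|Q_n''-Q_n'\|_{\rm TV}\to0$, then $\log(dQ_n''/dQ_n)$ has the same expansion.
\end{lemma}

\paragraph{Proof.}
Put $\ell_n=\min(e^{V_n-\sigma^2/2},k_n)$. By uniform integrability, $\|P_n'-\ell_nP_n\|_{\rm TV}\to0$ if $k_n\to\infty$ slowly enough. Since $\ell_n$ is a function of the shuffled sample, $\|Q_n''-\ell_nQ_n\|_{\rm TV}\to0$. Thus $dQ_n''/dQ_n-\ell_n\to0$ in $L^1(Q_n)$. The claim follows because $\log\ell_n$ is tight. \hfill$\Box$

\begin{lemma}\label{observable}
Assume (A1) and $s\to0$. Under $\beta_0$, $\Delta_n$ is within $o(1)$ in $L^2$ of a function of the shuffled sample.
\end{lemma}

\paragraph{Proof.}
Let $g:\R\to\R^d$ have a bounded continuous derivative. The statistic
\[
\Delta_n(g)=\frac1{s\sqrt n}\left(\sum_ig(Y_i)-\sum_i\int g(T_i+se)f(e)\,de\right)
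\]
does not require the pairing, and is a sum of centered i.i.d. terms. By dominated convergence, $(g(T+s\epsilon)-g(T))/s\to g'(T)\epsilon$ in $L^2$. Hence $\E\|\Delta_n(g)-\Delta_n\|^2\to\E\|g'(T)-m(T)\|^2$. This limit can be made arbitrarily small, and a diagonal choice of $g$ finishes the proof. \hfill$\Box$

\medskip
The next lemma says that a statistic of the shuffled sample responds, to first order, only to changes in $P_X$ and in $\E[e\mid T]$.

\begin{lemma}\label{rigid}
Assume (A1), (A2), $s\to0$ and $ns\to\infty$. Let $f_n(x,e)$ be probability densities converging to $f(e)$ in $L^1(\lambda)$. Suppose that for each $R$ and each compact $K\subset O$, they are eventually bounded below on $\{\|x\|\le R\}\times K$ by a positive constant. Let $G_n$ be first projections under $f_n\lambda$.

Let $\rho_n$ and $\rho$ vanish where $f_n$ and $f$ do, respectively, with $\rho_n/\sqrt{f_n}\to\rho/\sqrt f$ in $L^2(\lambda)$. If
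\[
\int\rho(X,e)\,de=0\quad\text{and}\quad\E\Big[\int e\,\rho(X,e)\,de\ \Big|\ T\Big]=0\qquad\text{a.s.},
\]
then $\int G_n\rho_n\,d\lambda\to0$.
\end{lemma}

\paragraph{Proof.}
Every subsequence has a further subsequence along which $G_n$ converges weakly in $L^2(\lambda)$ on each set $\{\|x\|\le R\}\times K$, to a function $G$ on $\R^d\times O$. We will show that
\begin{equation}\label{affine}
G(x,e)=G^0(x)+c(T)\,e\qquad\text{a.e.}
\end{equation}
This is enough. Indeed, $G_n\sqrt{f_n}$ has norm at most $1$ in $L^2(\lambda)$, and $\sqrt{f_n}\to\sqrt f$ in $L^2(\lambda)$. Testing against bounded functions supported in the above sets shows that $G_n\sqrt{f_n}\to G\sqrt f$ weakly on $\R^d\times O$. In particular $G^0(X)$ and $c(T)$ are square integrable, and $\int G_n\rho_n\,d\lambda\to\int G\rho\,d\lambda=0$.

\emph{Step 1: cyclic reassignment.} Fix $k\ge2$, a compact $K\subset O$, and $A=\{x:\|x\|\le R,\ p(T)\le R\}$. Given $k$ pairs $(x_j,e_j)$, assign response $j+1$ to covariate $j$, with indices modulo $k$. The new residuals are
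\[
\tilde e_j=e_{j+1}+(T_{j+1}-T_j)/s .
\]
Thus $(e,\tilde e)$ lies on the hyperplane $\Lambda=\{\sum e_j=\sum\tilde e_j\}$.

Let $\varpi_n$ be $s^{1-k}\lambda^{\otimes k}$ restricted to the set where all $x_j\in A$ and all $e_j,\tilde e_j\in K$. On this set $|T_i-T_j|\le Cs$, and $P_X(A\cap\{|T-t|\le Cs\})=O(s)$ uniformly in $t$. For nonempty $S$, the marginal of $(x_j,e_j)_{j\in S}$ is therefore at most $Cs^{1-|S|}(f_n\lambda)^{\otimes|S|}$. The same holds for $(x_j,\tilde e_j)_{j\in S}$, because $e\mapsto\tilde e$ preserves Lebesgue measure for fixed covariates. In particular $\varpi_n$ has bounded mass. By (\ref{hoeff}) and (\ref{cycle}),
\begin{equation}\label{small}
\int\Big(\sum_j\big[G_n(x_j,e_j)-G_n(x_j,\tilde e_j)\big]\Big)^2d\varpi_n\le C\sum_{l=2}^k(ns)^{1-l}\to0 .
\end{equation}

\emph{Step 2: passage to the limit.} Integrate the sum in (\ref{small}) against $\Phi(e,\tilde e)\prod_iw_i(x_i)\,d\varpi_n$. Here $\Phi$ is continuous and vanishes outside $K^{2k}$, and each $w_i$ is bounded and vanishes outside $A$. The result tends to $0$.

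Put $\omega_i(t)=p(t)\E[w_i(X)\mid T=t]$, a bounded integrable function. In the $j$th term, integrate out the $x_i$, $i\ne j$, given $T_i$. Then change variables from $(T_i)_{i\ne j}$ to $(\tilde e_1,\dots,\tilde e_{k-1})$, which cancels the factor $s^{1-k}$. The term becomes
\[
\int P_X(dx)\,w_j(x)\int_\Lambda\big[G_n(x,e_j)-G_n(x,\tilde e_j)\big]\,\Phi(e,\tilde e)\prod_{i\ne j}\omega_i\big(T+s\,l_{ij}(e,\tilde e)\big).
\]
Here the $l_{ij}$ are fixed linear functions, and $\Lambda$ carries the measure $de_1\cdots de_k\,d\tilde e_1\cdots d\tilde e_{k-1}$. On $A\times(\Lambda\cap K^{2k})$, the bracket converges weakly in $L^2$. The product converges strongly to $\prod_{i\ne j}\omega_i(T)$, by continuity of translations. Summing over $j$, we obtain
\[
\int p(t)^k\,dt\int\prod_iw_i(x_i)P_X(dx_i\mid T=t)\int_\Lambda\Phi\sum_j\big[G(x_j,e_j)-G(x_j,\tilde e_j)\big]=0 .
\]
The test functions, $R$ and $K$ are arbitrary. Hence, for $p$-almost every $t$ and almost all $x_1,\dots,x_k$ drawn independently given $T=t$,
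\begin{equation}\label{collision}
\sum_jG(x_j,e_j)=\sum_jG(x_j,\tilde e_j)\qquad\text{for a.e. }(e,\tilde e)\in\Lambda\cap O^{2k}.
\end{equation}

\emph{Step 3: the functional equation.} For $k=2$, (\ref{collision}) says that
\[
G(x_1,e_1+r)-G(x_1,e_1)=G(x_2,e_2+r)-G(x_2,e_2)
\]
for almost all $(e_1,e_2,r)$ with the four arguments in $O$. Integrate in $e_1$ and $e_2$ against two arbitrary smooth probability densities with compact support in $O$, and differentiate at $r=0$. This shows that the distributional derivatives of $G(x_1,\cdot)$ and $G(x_2,\cdot)$ equal the same constant on all of $O$. Since $x_1$ and $x_2$ are independent given $T=t$, that constant is a function $c(t)$.

Thus $G(x,e)-c(T)e$ is constant in $e$ on each component of $O$. Take $e_1$ and $\tilde e_1$ in two different components. For $j\ge2$, put $e_j=e_*\in O$ and $\tilde e_j=e_*-(\tilde e_1-e_1)/(k-1)$. For large $k$, the points $e_j$ and $\tilde e_j$ lie in the same component. Applying (\ref{collision}) in a neighbourhood of this point of $\Lambda$ shows that the two constants agree. This proves (\ref{affine}). \hfill$\Box$

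\paragraph{The shift and the tilt.}
Fix $u\in\R^d$ and a sequence $0<\delta\le n^{-1/2}$. Put $W=u^Tx$ and $\mu(t)=u^Tm(t)$. Let $[\cdot]_n$ denote truncation to $[-n^{1/8},n^{1/8}]$, and let
\[
g_n(x,e)=[\mu(T)]_n\big([e]_n-\E[\epsilon]_n\big).
\]
Then $\int g_nf\,de=0$, $|\delta g_n|\le2n^{-1/4}$, and $g_n\to\mu(T)e$ in $L^2(f\lambda)$. For large $n$, define the densities
\[
f^{\rm shift}=f(e-\delta W),\qquad f^{\rm tilt}=f(e)(1+\delta g_n),\qquad f_\tau=(1-\tau)f^{\rm tilt}+\tau f^{\rm shift}.
\]
The first corresponds to the regression vector $\beta_n=\beta_0+s\delta u$.

\begin{proposition}\label{compare}
Assume (A1), (A2), $s\to0$ and $ns\to\infty$. Suppose either that $f$ is regular, or that (A3) holds and
\begin{equation}\label{cond}
s(\log n)^q\to0,\qquad H(\delta)(\log n)^3/s\to0 .
\end{equation}
Then the shuffled samples of size $n$ from $f^{\rm shift}$ and $f^{\rm tilt}$ are at total variation distance $o(1)$.
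\end{proposition}

To prove this, we split $f$ into a regular part and finitely many short pieces. Fix an interval $K_0=[e_0-3r,e_0+3r]\subset O$ with $r>0$. Choose smooth functions $\theta_0,\dots,\theta_J\ge0$ with bounded derivatives and $\sum_j\theta_j^2=1$. We require that $\theta_0$ vanish near the compact interval of (A2), and that every other $\theta_j$ be supported in an interval of length $r$. If $f$ is regular, we take instead $J=0$ and $\theta_0=1$. Put
\[
\varphi_j=\theta_j^2f,\qquad \nu_j(x,e)=\varphi_j(e-\delta W)-\varphi_j(e),
\]
so that $f^{\rm shift}-f=\sum_j\nu_j$. With $B_\tau=(\tau(1-\tau))^{-1/2}$, we have
\begin{equation}\label{mult}
\sqrt{\varphi_j(e-\delta W)}+\sqrt{\varphi_j(e)}\le CB_\tau\sqrt{f_\tau(x,e)} .
\end{equation}
For $j\ge1$, the functions $\nu_j/(\delta\sqrt{f_\tau})$ may be unbounded in $L^2$, so Lemma \ref{rigid} does not apply to them. The next lemma replaces them by regular perturbations, using a single exchange of responses.

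\begin{lemma}\label{smooth}
Assume (A1)--(A3) and (\ref{cond}), and fix $j\ge1$. Let $L$ be a multiple of $\log n$ such that $\Pb(\|X\|>L)\le n^{-3}$. There are functions $\sigma_{n,j}$ supported in $\{\|x\|\le L\}\times K_0$ that converge in $L^2(\lambda)$ to a function $\sigma_j$ with
\[
\int\sigma_j\,de=0,\qquad\int e\,\sigma_j\,de=\mu(T)\int\varphi_j,
\]
and such that
\[
\sqrt n\,\Big|\int G\,(\nu_j-\delta\sigma_{n,j})\,d\lambda\Big|\le o(1)\,B_\tau
\]
uniformly over $\tau\in(0,1)$ and over first projections $G$ under $f_\tau\lambda$.
\end{lemma}

\paragraph{Proof.}
We drop the index $j$ and assume $\int\varphi>0$, the other case being trivial. Let $U$ be the interval of length $r$ that supports $\theta$. Its interior meets $O$. Choose smooth probability densities $\xi$, with compact support in $U\cap O$, and $\zeta$, supported in $[e_0-r,e_0+r]$. Take $n$ so large that $|\delta W|\le\min(r,1)$ when $\|x\|\le L$. For such $x$, the function $\nu(x,\cdot)$ is supported in $U^+=U+[-r,r]$.

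We use three facts.
\begin{description}
\item[(F1)] Since $\sqrt n|G|\le2n$, sets of mass $O(Ln^{-3})$ contribute $o(1)$ and can be discarded.
\item[(F2)] By (A3) and (\ref{cond}), $p_\beta(t')/p(t)\to1$ uniformly over $|t|\le CL$ and $|t'-t|+\|\beta-\beta_0\|\le Cs$. Also $|p_{\beta_n}(t)-p(t)|\le Cs\delta L^qp(t)$ for $|t|\le CL$.
\item[(F3)] Uniformly in $\tau$, $f_\tau\le C$ everywhere, and $f_\tau\ge1/C$ if $\|x\|\le L$ and $e\in K_0\cup{\rm supp}\,\xi$. Consequently $\int_{\R^d\times K_0}|G|\,d\lambda\le C$.
\end{description}
Consider the signed measure
\begin{equation}\label{signed}
P_X(dx)\ \nu(x,e)\,de\ \xi(\tilde e)\,d\tilde e\ \zeta(e')\,de'\ P_X\big(dx'\mid T'=T+s(e-e')\big),
\end{equation}
and put $e''=e'+\tilde e-e$. Exchanging the responses of $(x,e)$ and $(x',e'')$ produces $(x,\tilde e)$ and $(x',e')$. We integrate
\[
\Xi=G(x,e)+G(x',e'')-G(x,\tilde e)-G(x',e')
\]
against (\ref{signed}). The first term gives $\int G\nu\,d\lambda$. The third gives $0$, because $\int\nu\,de=0$. It remains to treat $\Xi$ itself and the other two terms.

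\emph{Step 1: the integral of $\Xi$.} By (F1) we may assume $\|x\|\le L$. Given $(x,e)$, the variable $T'$ then has a density bounded by $C/s$ and supported within $Cs$ of $T$. By (F2), the $x'$-marginal of the variation of (\ref{signed}) is at most $CP_X$. We may therefore also assume $\|x'\|\le L$. On this set $e',e''\in K_0$.

Let $\Pi$ be the positive measure on this set obtained by replacing $\nu$ with $f_\tau1_{U^+}(e)$ in (\ref{signed}). Changing variables from $e'$ to $T'$ gives
\[
d\Pi=\frac{f_\tau(x,e)1_{U^+}(e)\,\xi(\tilde e)\,\zeta(e')}{s\,p(T')}\,P_X(dx)\,P_X(dx')\,de\,d\tilde e .
\]
For fixed $(x,x')$, both $(e,e'')$ and $(e',\tilde e)$ are translates of $(e,\tilde e)$. By (F3), the numerator is at most $Cf_\tau(x,e)f_\tau(x',e'')$, and also at most $Cf_\tau(x,\tilde e)f_\tau(x',e')$. Hence, under $sp(T)\,d\Pi$, the two pairs have joint measure at most $C(f_\tau\lambda)^{\otimes2}$, both before and after the exchange. By (\ref{cycle}) with $k=2$, and (\ref{hoeff}),
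\[
\int\Xi^2\,nsp(T)\,d\Pi\le Cn^2\|F_2\|^2\le C .
\]
For $\|x\|\le L$, (\ref{mult}) and (\ref{sub}) give
\[
\int\frac{\nu^2}{f_\tau}\,de\le CB_\tau^2\big(h^2(\delta W)+\delta^2W^2\big)\le CB_\tau^2L^2H(\delta).
\]
By the Cauchy--Schwarz inequality, $\sqrt n$ times the integral of $\Xi$ is bounded in absolute value by
\[
o(1)+CB_\tau\left(nL^2H(\delta)\,\E\frac{1\{|T|\le CL\}}{nsp(T)}\right)^{1/2}
\le o(1)+CB_\tau\left(\frac{L^3H(\delta)}s\right)^{1/2}=o(1)B_\tau .
\]

\emph{Step 2: the term $G(x',e')$.} Put $\bar G(t,e)=\E[G(X,e)\mid T=t]$. This term depends on $(x,e)$ only through $y=T+se$. Its integral is
\[
\int\Big(\int\zeta(e')\,\bar G(y-se',e')\,de'\Big)\Big(\int\varphi(e)\big[p_{\beta_n}(y-se)-p(y-se)\big]de\Big)dy .
\]
By (F1) we may restrict to $|y|\le(\|\beta_0\|+1)L$. There the second factor is at most $Cs\delta L^qp(y)$ in absolute value. By (F2) and (F3), the restricted integral is $O(s\delta L^q)=o(n^{-1/2})$.

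\emph{Step 3: the term $G(x',e'')$.} Put $v=e'-e$ and $\Gamma(v)=\int\varphi(e)\zeta(v+e)\,de$. The function $\Gamma$ is smooth and compactly supported, with $\int\Gamma=\int\varphi$. The integral of this term is
\[
\int P_X(dx)\iint\xi(\tilde e)\,\bar G(T-sv,\tilde e+v)\,\big[\Gamma(v+\delta W)-\Gamma(v)\big]\,dv\,d\tilde e .
\]
Restrict again to $\|x\|\le L$. Only bounded $v$ with $\tilde e+v\in K_0$ then contribute. By (F2) and (F3), replacing the bracket with $\delta W\Gamma'(v)$ costs $O(\delta^2L^2)=o(n^{-1/2})$.

Let $\mu_L(t)=\E[W1\{\|X\|\le L\}\mid T=t]$. After the substitution $T'=T-sv$, the remaining integral equals $-\delta\int G\sigma_n\,d\lambda$, where
\[
\sigma_n(x,e)=-\int\xi(e-v)\,\Gamma'(v)\,\frac{(p\mu_L)(T+sv)}{p(T)}\,dv .
\]
This function vanishes for $e\notin K_0$ and is bounded by $CL$. By (F1), we may multiply it by $1\{\|x\|\le L\}$.

We have $\sqrt p\,\mu_L\to\sqrt p\,\mu$ in $L^2(\R)$. By continuity of translations and (F2), the last fraction converges to $\mu(T)$ in $L^2(P_X)$, uniformly for bounded $v$. Thus $\sigma_n\to\sigma=-\mu(T)(\xi*\Gamma)'(e)$ in $L^2(\lambda)$. Integration by parts gives the two stated moments of $\sigma$. Combining the three steps proves the lemma. \hfill$\Box$

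\paragraph{Proof of Proposition \ref{compare}.}
Take any sequence of functions of the shuffled sample bounded by $1$, with first projections $G_\tau$ under $f_\tau\lambda$. By (\ref{path}) and Lemma \ref{smooth}, which is not needed if $J=0$, the difference of their expectations is
\begin{equation}\label{final}
\sqrt n\,\delta\int_0^1\!\!\int G_\tau\,\rho_n\,d\lambda\,d\tau+o(1),\qquad
\rho_n=\frac{\nu_0}\delta+\sum_{j\ge1}\sigma_{n,j}-g_nf .
\end{equation}
Fix $\tau\in(0,1)$. The densities $f_\tau$ satisfy the assumptions of Lemma \ref{rigid}. Write
\[
\frac{\nu_0}{\delta\sqrt{f_\tau}}=\frac{\sqrt{\varphi_0(e-\delta W)}-\sqrt{\varphi_0(e)}}{\delta}\cdot\frac{\sqrt{\varphi_0(e-\delta W)}+\sqrt{\varphi_0(e)}}{\sqrt{f_\tau}} .
\]
Since $\sqrt{\varphi_0}$ has a square integrable derivative and $\E W^2<\infty$, the first factor converges in $L^2(\lambda)$ to $-W(\sqrt{\varphi_0})'$. This limit vanishes almost everywhere on $\{f=0\}$. The second factor is bounded by $CB_\tau$ and converges to $2\theta_0$ in $f\lambda$-measure.

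The other terms of $\rho_n$ are handled by (F3) and by $f\le CB_\tau^2f_\tau$. We conclude that $\rho_n/\sqrt{f_\tau}$ has norm at most $CB_\tau$ and converges in $L^2(\lambda)$ to $\rho/\sqrt f$, where
\[
\rho=-W\varphi_0'+\sum_{j\ge1}\sigma_j-\mu(T)\,e\,f .
\]
Because $\sum_{j\ge0}\int\varphi_j=1$, we have
\[
\int\rho\,de=0,\qquad \int e\rho\,de=(W-\mu(T))\int\varphi_0 .
\]
The last expression has mean zero given $T$. By Lemma \ref{rigid}, the inner integral in (\ref{final}) tends to $0$. It is bounded by $CB_\tau$, which is integrable on $(0,1)$. Dominated convergence and $\sqrt n\,\delta\le1$ finish the proof. \hfill$\Box$

\paragraph{Proof of Theorem \ref{regular}(i) and Theorem \ref{singular}.}
Take $\delta=n^{-1/2}$. In Theorem \ref{singular}, the condition $ns\to\infty$ follows from (\ref{sub}). Since $\delta g_n\to0$ uniformly and $g_n\to\mu(T)e$ in $L^2$, the matched log-likelihood ratio of the tilt is
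\[
\sum_i\log\big(1+\delta g_n(X_i,\epsilon_i)\big)=u^T\Delta_n-\tfrac12u^TMu+o_{\Pb}(1).
\]
By Lemma \ref{observable}, $\Delta_n$ can be replaced by a function of the shuffled sample. By Proposition \ref{compare}, $Q_{n,u}$ is within $o(1)$ of the shuffled law of the tilt. Lemma \ref{transfer} gives (\ref{LS}). \hfill$\Box$

\paragraph{Proof of Theorem \ref{regular}(ii) and (iii).}
Let $g$ be continuous with compact support. Let $w$ be bounded and vanish outside $\{p(T)\le R\}$ for some $R$. The statistic
\[
V_n=\frac1{\sqrt n}\sum_{i,j}w(X_i)\left[g\Big(\frac{Y_j-T_i}s\Big)-\int g\Big(e+\frac{T_j-T_i}s\Big)f(e)\,de\right]
\]
does not require the pairing. Under $\beta_0$ and given the covariates, the terms with different $j$ are independent and centered. Given $Y_j$, the variables $w(X_i)g((Y_j-T_i)/s)$, $i\ne j$, are independent, bounded, and nonzero with probability at most $Cs$. The part of $V_n$ with $i\ne j$ therefore has second moment at most $C(ns+(ns)^2)$.

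If $ns\to0$, it follows that $V_n=n^{-1/2}\sum_iw(X_i)(g(\epsilon_i)-\E g(\epsilon))+o(1)$ in $L^2$. Let $w(X)$ approximate $u^TX$ and $g(\epsilon)$ approximate $\psi(\epsilon)$ in $L^2$. A diagonal choice and Lemma \ref{transfer} prove (iii).

For (ii), suppose that (\ref{LS}) holds and that $ns$ is bounded along a subsequence, so that $V_n$ is bounded in $L^2$. Put
\[
S_n=n^{-1/2}\sum_iT_i\psi(\epsilon_i),\qquad D_n=\beta_0^T\Delta_n=n^{-1/2}\sum_iT_i\epsilon_i .
\]
Along a further subsequence, $(V_n,S_n,D_n)\to_d(V,S,D)$. Apply Le Cam's third lemma with $u=t\beta_0$ in both the matched and the shuffled experiments. For all bounded continuous $\chi$ and all real $t$,
\[
\E\big[\chi(V)e^{tS-t^2I\E T^2/2}\big]=\E\big[\chi(V)e^{tD-t^2\E T^2/2}\big].
\]
Differentiating at $t=0$ gives $\E[S-D\mid V]=0$. The variables $(S_n-D_n)^2$ are uniformly integrable, and hence so are $V_n(S_n-D_n)$. Thus $\E[V_n(S_n-D_n)]\to0$.

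On the other hand, put $Z=T(\psi(\epsilon)-\epsilon)$ and $\omega(t)=p(t)\E[w(X)\mid T=t]$. Since $\E[Z\mid X]=0$,
\[
\E[V_n(S_n-D_n)]=\E[w(X)g(\epsilon)Z]+(n-1)s\,\E\Big[Z\int\omega(T+s\epsilon-sv)g(v)\,dv\Big].
\]
The function $\omega$ is bounded and integrable, and $T$ has a density. The last expectation therefore tends to $\E[Z\omega(T)]\int g=0$. Hence $\E[w(X)T]\,\E[g(\epsilon)(\psi(\epsilon)-\epsilon)]=0$.

Take $w={\rm sign}(T)1\{p(T)\le R\}$ with $R$ large. Since $g$ is arbitrary, $f'(e)=-ef(e)$ almost everywhere, and $f$ is Gaussian. \hfill$\Box$

\subsection*{Proofs for Section \ref{efficiency}}

\paragraph{Proof of Corollary \ref{bound}.}
Apply the H\'ajek--Le Cam bound to the submodel $(Q_{n,tu})_{t\in\R}$, whose information is $u^TMu$. For the second inequality, take $u=\Sigma^{-1}v$ and use $M\le\Sigma$. \hfill$\Box$

\paragraph{Proof of Proposition \ref{moment}.}
We have $\sum Y_i^2=(\widehat\beta_n^{\rm OLS})^2\sum X_i^2+{\rm RSS}$. The residual sum of squares does not depend on the slope, and equals $s^2\sum\epsilon_i^2+O_{\Pb}(s^2)$. With probability tending to one,
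\[
\widetilde\beta_n^{\,2}-(\widehat\beta_n^{\rm OLS})^2=\frac{{\rm RSS}-n\widehat s^{\,2}}{\sum X_i^2}.
\]
The right side is $O_{\Pb}(s^2)$ in case (a), and $O_{\Pb}(s^2/\sqrt n)+o_{\Pb}(s/\sqrt n)$ in case (b). In both cases it is $o_{\Pb}(s/\sqrt n)$. The claim follows because the OLSE is consistent for a slope bounded away from zero. \hfill$\Box$

\paragraph{Proof of Corollary \ref{proportion}.}
The two parts of the sample are independent, so their log-likelihood ratios add. The matched expansion and Theorem \ref{regular}(i) give the stated information. For $d=1$ it equals $(\pi/\eta+1-\pi)\Sigma$.

By Proposition \ref{moment}(b), $\widetilde\beta$ is asymptotically equivalent to the OLSE of the second part. After multiplication by $\sqrt n/s$, the two estimation errors are thus asymptotically independent and normal, with variances $\eta/(\pi\Sigma)$ and $1/((1-\pi)\Sigma)$. The stated weights are proportional to the inverse variances. \hfill$\Box$

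\paragraph{Proof of Theorem \ref{rates}.}
Put $a'=\min(a,1)$. We may assume that $\kappa<b$.

\emph{Lower bound.} Take $\delta=n^{-b-\kappa/2}$, and compare the slopes $1$ and $1+s\delta$. For large $n$ they are more than $2sn^{-b-\kappa}$ apart. It suffices to show that their shuffled laws are at total variation distance $o(1)$. We have $n\delta^2\to0$ and $H(\delta)\le n^{-a'-\alpha\kappa/2+o(1)}$.

If $a\ge1$, then $n\E h^2(\delta X)\le CnH(\delta)\to0$ by (\ref{sub}), so even the matched laws merge. If $a<1$, Proposition \ref{compare} applies with $u=1$. Moreover, the tilted sample has chi-squared divergence $(1+\delta^2\E g_n^2)^n-1\to0$ from the sample with slope $1$. This proves the claim.

\emph{Upper bound.} If $b=1/2$, use Proposition \ref{moment}(b) with $\widehat s=s$. Suppose from now on that $b=a'/\alpha$.

By (A4), all $|\epsilon_i|$ are at most $\ell=(2\log n)^{1/\vartheta}$ with probability tending to one. Call $i$ \emph{isolated} if $|X_i-X_j|>2s\ell$ for all $j\ne i$. On the preceding event, since $\beta\ge1$, an isolated $X_i$ has the same rank as $Y_i$. Sorting therefore recovers all isolated pairs. Let $\widehat\beta_n$ maximize the likelihood of the recovered pairs over a grid in $[1,2]$ with mesh $n^{-C_1}$.

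It suffices to analyze this estimator with the true isolated pairs. For $C_1$ large, moving $\beta$ to the nearest grid point changes the matched law by $o(1)$ in total variation, because $nH(n^{-C_1}/s)\to0$. We may thus assume that $\beta$ is on the grid, and that the mesh is $o(sn^{-b})$.

Isolation depends only on the covariates. Given these, Markov's inequality for the square root of the likelihood ratio shows that a grid point $\beta\pm s\varrho$ is at least as likely as $\beta$ with probability at most
\begin{equation}\label{aff}
\exp\Big(-\frac12\sum_{i\text{ isolated}}h^2(\varrho X_i)\Big).
\end{equation}
We bound the sum from below for all such $\varrho\ge n^{-b+\kappa}/2$.

Put $\kappa'=\alpha\kappa/2<a'$. Let $x_n$ be the smallest positive solution of $p(x)=n^{a'-1-\kappa'}$, which exists for large $n$. If $x_n\ge1$, then $p(x_n)\le\Pb(X\ge x_n-1)$, so $x_n\le C\log n$. By (A3), $p$ is comparable to $p(x_n)$ on the interval $U_n=[x_n,x_n+(\log n)^{-q}]$ and on its $2s\ell$-neighbourhood.

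The expected number of covariates in $U_n$ is therefore $N=n^{a'-\kappa'+o(1)}$. Each of them fails to be isolated with probability at most $Cns\ell p(x_n)\to0$. Hence only $o_{\Pb}(N)$ of them are not isolated.

Choose $r\in[0,|U_n|/2]$ with $h^2(\varrho r)=H(\varrho|U_n|/2)$. For $x$ in the left half of $U_n$, subadditivity gives $h(\varrho x)+h(\varrho(x+r))\ge h(\varrho r)$. It follows that
\[
h^2(\varrho x)\ge H(\varrho|U_n|/2)/4
\]
on a subset of $U_n$ of length at least $|U_n|/4$. By the Chernoff bound, this subset contains at least $N/C$ covariates, except with probability $e^{-N/C}$.

There are polynomially many values of $\varrho$. With probability tending to one, the sum in (\ref{aff}) is thus at least
\[
C^{-1}N\,H\big(n^{-b+\kappa}|U_n|/4\big)=n^{\alpha\kappa/2+o(1)}
\]
for all of them. Summing (\ref{aff}) over the grid gives $o(1)$, uniformly in $\beta$. \hfill$\Box$

\end{document}
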